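# The Price of Mini-Batch Consistency: Memory Bounds for Set Encoding with Input-Dependent Slots

Claude

*Autonomous unpublished manuscript*

## Abstract

A mini-batch consistent (MBC) set encoder reads a set in chunks and returns the same output for every partition. We ask what this guarantee costs, compared with returning an accurate output for every partition, and show that the cost can be exponential. Consider one sigmoid attention slot that is computed from the input, with scores bounded by $R$, on sets of at most $N$ elements in dimension $d\ge R$. Allow error $0.01$, but require the outputs for different partitions to agree within $\tau$. The optimal memory is then $\min\{N,\tau^{-2},2^{\Theta(R)}\}$ bits, up to factors polynomial in $d$ and $\log N$. Under standard attention scaling, a unique output needs $2^{\Theta(\sqrt d)}$ bits, while two adjacent outputs need only polynomially many. The exponential gap persists for continuous encoders with real-valued states. For averages of arbitrary bounded queries, we also characterize the memory of MBC encoders by approximate rank. The lower bounds allow arbitrary aggregation rules and use no deletions.

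## 1. Introduction

When a set is too large for memory, it must be encoded in chunks. Andreis et al. (2021) call an encoder mini-batch consistent if its output does not depend on how the chunks are chosen. Willette et al. (2023) construct a broad class of such encoders, called Universal MBC (UMBC), in which fixed slots attend to the set and an arbitrary network processes the result. They point out that fixed slots may be a bottleneck, and suggest looking for slots that depend on the input.

This line of work treats consistency as a requirement to be met. We ask about its price: *how much more memory does an encoder need to give the same answer for every partition than to give a good answer for every partition?* Since floating-point implementations are consistent only up to rounding, we also allow a tolerance $\tau$ between the answers.

There are three evident ways to meet the tolerance. An encoder can store the whole set, pool fixed features, or compute the target to accuracy $\tau/2$. The last option looks wasteful when the task needs only two digits. One might hope to compute a coarse answer and round it canonically. We show that, already for one input-dependent slot, nothing does substantially better than the best of these three options.

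Our contributions are the following.

- We determine the memory needed for an input-dependent sigmoid slot at every tolerance, with sharp exponents in $\tau$ and $N$ (Theorem 3.3). Each further bit of agreement costs about a factor of four, until fixed features or storing the set become cheaper.
- We separate accurate encoders from MBC encoders exponentially, both for finite states and for continuous real states (Corollary 3.4).
- We show that the memory of MBC encoders for a family of averages is governed by approximate rank. On sets of polynomial size, sum pooling is optimal up to a constant factor and a small change in accuracy (Corollary 3.8).

## 2. Related Work

**Set Encoding.** Lower bounds on the latent dimension of Deep Sets (Zaheer et al., 2017) and Janossy pooling are due to Wagstaff et al. (2022) and Syed et al. (2026). Zweig and Bruna (2022) prove an exponential width bound for analytic activations. These results fix the form of the aggregation, which we leave arbitrary. Bhattacharyya (2026) bounds stacked Deep Sets using targets that are hard for two-party communication. Our target is easy to approximate by communication and becomes hard only when consistency is imposed.

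**Streaming Attention.** Liberty et al. (2026) and Chen et al. (2026) give upper and lower bounds on the space needed to approximate softmax attention. Their summaries, like general mergeable summaries (Agarwal et al., 2012), are not required to give partition-independent answers. These works therefore measure the cost of accuracy.

**Linear Sketches.** Streaming algorithms that support deletions can be converted to linear sketches (Ganguly, 2008; Li et al., 2014). Closest to our rank theorem is the reduction of Kallaugher and Price (2020) for deterministic algorithms computing total functions. It finds two inputs with the same state and deletes one of them. A set encoder has no deletions, and for $\tau>0$ it does not compute a function of the set. Without deletions, order-dependent algorithms can beat linear sketches (Kamath et al., 2021). Related distinctions between total functions and promise problems appear in Feldman et al. (2010) and Podolskii and Sluch (2024). We know of no earlier tradeoff between memory and consistency tolerance at fixed accuracy.

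## 3. Method

We first define the model and state the main result, then give the general lower bounds and the matching encoders. Proofs are in Appendix A. The letters $c,C$ denote positive absolute constants.

### 3.1 Preliminaries

Inputs are nonempty multisets $X$ of at most $N$ tokens from a space $\mathfrak X$. We write $X+Y$ for multiset union. A *chunk* is a nonempty list of tokens.

**Definition 3.1 (Chunk Encoder).** A chunk encoder consists of a map $e$ from chunks to a state space $\mathcal Z$, a merge map $h:\mathcal Z^2\to\mathcal Z$, and a decoder $g$. All three may depend on the numbers of tokens involved. A *run* on $X$ partitions $X$ into chunks, applies $e$ to each, merges the states along a binary tree, and applies $g$. We consider two models of *memory $m$*.

- In the *bit model*, $\mathcal Z=\{0,1\}^m$ and the maps are arbitrary.
- In the *real model*, $\mathcal Z=\mathbb R^m$, the space $\mathfrak X$ is a convex subset of a Euclidean space, and the maps are continuous.

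**Definition 3.2 (Accuracy and Consistency).** An encoder is *$\varepsilon$-accurate* for $F$ if every run on every $X$ returns a value within $\varepsilon$ of $F(X)$. It is *$\tau$-consistent* if any two runs on the same $X$ return values within $\tau$ of each other. Vector outputs are compared in the maximum norm. The encoder is *MBC* if it is $0$-consistent.

A UMBC layer followed by any continuous network is an MBC encoder in the real model. Its state consists of the attention numerators and normalizers.

### 3.2 The Price of Consistency for an Input-Dependent Slot

Let a token be a triple $(q,k,v)$, where the query $q$ and key $k$ lie in the unit ball $\mathbb B^d$ and $v\in[-1,1]$. With $\sigma(u)=1/(1+e^{-u})$, define

$$
s(X)=\frac1{|X|}\sum_{(q,k,v)\in X}q,\qquad
F_R(X)=\frac1{|X|}\sum_{(q,k,v)\in X}\sigma\big(R\langle s(X),k\rangle\big)\,v .
$$

Thus the slot is the mean query. The sigmoid is also the softmax across the two slots $Rs(X)$ and $0$. Softmax across slots is used in Slot Attention (Locatello et al., 2020), in induced set attention (Lee et al., 2019), and as the column normalization of UMBC. Standard scaled dot-product attention, with coordinates of order one, corresponds to $R=\sqrt d$.

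**Theorem 3.3.** *Let $1\le R\le d$, $N\ge2$ and $0\le\tau\le0.01$. Let $m_{\rm bit}$ and $m_{\rm real}$ be the least memory of a $0.01$-accurate, $\tau$-consistent encoder for $F_R$ in the two models. With $0^{-2}=\infty$, put*

$$
\Delta_-=\min\{N,\tau^{-2},2^{R/300}\},\qquad
\Delta_+=\min\{N,\tau^{-2},2^{CR}\},\qquad
\Pi=d\log_2(2N).
$$

*If $\Delta_-\ge C$, then*

$$
\frac{\Delta_-}{C\log\Delta_-}\le m_{\rm bit}\le\Delta_+\Pi^C,
\qquad
\Delta_-^{1/21}\le m_{\rm real}\le\Delta_+^3\Pi^C .
$$

In the middle regime of the bit model, making the answers agree within $\tau$ is about as expensive as making them correct within $\tau$. The two extremes give the following separation.

**Corollary 3.4.** *Let $R=\sqrt d$ and $2^{\sqrt d}\le N\le2^d$, with $d$ large. In both models, the least memory of a $0.01$-accurate MBC encoder for $F_R$ is $2^{\Theta(\sqrt d)}$, whereas accuracy $0.01$ alone needs memory $d^{O(1)}$. In the bit model, memory $d^{O(1)}$ suffices even if all runs on each set must return one of two adjacent multiples of $0.01$.*

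In particular, a UMBC model for this target needs an exponentially large state. So does every other MBC architecture, however it adapts its slots.

### 3.3 From Consistency to Low Rank

The lower bounds hold in a general setting. Let $Q$ be finite and let $a_q:\mathfrak X\to[-1,1]$ for $q\in Q$. The *query target* is the vector

$$
\Big(\frac1{|X|}\sum_{x\in X}a_q(x)\Big)_{q\in Q}.
$$

Throughout this subsection, the encoder is $\varepsilon$-accurate and $\tau$-consistent for this target, with $0<\varepsilon\le1/2$. Two chunks *collide* if they have the same length and the same image under $e$.

Accuracy says almost nothing about the effect of a single token, since the error in the unnormalized sum can be $\varepsilon|X|$. Our main tool replaces the output by a function that responds accurately to every single insertion and still nearly identifies colliding chunks.

**Lemma 3.5 (Regularization by Insertions).** *Let $\lambda>\varepsilon$, $\kappa=(\lambda+\varepsilon)/(\lambda-\varepsilon)$ and $\kappa^2n\le N$. There are real functions $G_q$ on finite multisets such that:*

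1. *$|G_q(X+x)-G_q(X)-a_q(x)|\le\lambda$ for every multiset $X$ and token $x$.*
2. *$|G_q(S+Y)-G_q(S'+Y)|\le2\tau\kappa^2n$ whenever $S,S'$ collide and $|S+Y|\le n$.*

The construction is a one-sided version of inf–sup convolution (Lasry and Lions, 1986). An ordinary Lipschitz envelope would also examine sets with tokens removed, and could break up the chunk $S$. Our two envelopes only add tokens.

For tokens $x_1,\dots,x_n$, let $A=(a_q(x_i))_{q,i}$. Write $\|\cdot\|_{\max}$ for the largest absolute entry and $\|\cdot\|_{\rm tr}$ for the sum of singular values. Define

$$
\operatorname{rank}_\lambda(A)=\min_{\|B-A\|_{\max}\le\lambda}\operatorname{rank}B,
\qquad
\gamma_\lambda(A)=\min_{\|B-A\|_{\max}\le\lambda}\frac{\|B\|_{\rm tr}}{\sqrt{|Q|n}} .
$$

Since $\|B\|_{\rm tr}\le\sqrt{\operatorname{rank}B}\,\|B\|_F$, we have

$$
\operatorname{rank}_\lambda(A)\ge\gamma_\lambda(A)^2/4\qquad(\lambda\le1).\tag{1}
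$$

The first lower bound gives the sharp dependence on $\tau$ and $N$.

**Theorem 3.6.** *In the bit model, for any $n\le N/9$ tokens,*

$$
\gamma_{2\varepsilon}(A)\le3\sqrt{m+\ln(n+1)}+36\,\tau n .
$$

The second needs larger sets, but reaches the approximate rank itself and also covers real states.

**Theorem 3.7.** *Let $A$ be the matrix of any $U$ tokens, let $0<\delta\le1$, and let $T\ge1$ be an integer. Suppose that $\min\{N,1/\tau\}\ge10^5U^7T^2\delta^{-4}$. Then*

$$
m\ge\operatorname{rank}_{\varepsilon+\delta}(A)-1\quad\text{in the real model},
$$

$$
m\ge\big(\operatorname{rank}_{\varepsilon+\delta}(A)-1\big)\log_2(T+1)\quad\text{in the bit model}.
$$

**Corollary 3.8.** *Let $\mathfrak X$ consist of $U$ tokens, let $0<\delta<\varepsilon$, and let $N\ge(10^5U^7\delta^{-4})^2$. The least number of bits $m$ of an $\varepsilon$-accurate MBC encoder satisfies*

$$
\tfrac14\big(\operatorname{rank}_{\varepsilon+\delta}(A)-1\big)\log_2N\le m\le C\operatorname{rank}_{\varepsilon-\delta}(A)\log_2N .
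$$

*The upper bound is attained by sum pooling.*

To apply these theorems to attention, we need hard keys. Halfspace matrices are known to have exponential approximate rank (Klivans and Sherstov, 2010; Sherstov, 2011). The exponent $2$ in Theorem 3.3 requires a version in which $\gamma$ is close to its largest possible value, $\sqrt n$.

**Lemma 3.9.** *Let $t$ be a sufficiently large odd integer and $1\le n\le2^{t/10}$. There are a finite set $Q$ of unit vectors and unit vectors $k_1,\dots,k_n$ in $\mathbb R^{2t}$ such that $|\langle q,k_i\rangle|\ge1/(\sqrt2\,t)$ for all $q,i$, and*

$$
\gamma_{0.1}\big((\operatorname{sign}\langle q,k_i\rangle)_{q,i}\big)\ge c\sqrt n\,t^{-1/4}.
$$

### 3.4 Matching Encoders

The upper bounds come from the three strategies in the introduction. They combine known tools, which are credited in the proof.

**Theorem 3.10.** *Let $1\le R\le d$ and $N\ge2$. The function $F_R$ has:*

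1. *a $0.01$-accurate MBC encoder of memory $N\Pi^C$, in both models;*
2. *a $0.01$-accurate MBC encoder of memory $2^{CR}\Pi^C$ that uses sum pooling, in both models;*
3. *for $N^{-1/2}\le\tau\le0.01$, a $(\tau/2)$-accurate encoder of memory $\tau^{-2}\Pi^C$ in the bit model and $\tau^{-6}\Pi^C$ in the real model.*

## 4. Limitations and Future Work

Our bounds concern fixed encoders that are accurate on every input. They do not cover guarantees that hold for each input only with high probability over a random seed, or only on a data distribution. They also concern a single pass. With two passes, $F_R$ can be computed exactly using $O(d)$ real numbers.

The results are asymptotic, and the constant in $2^{R/300}$ is too small to say anything at current model sizes. We measure the size of the state and do not bound running time or parameter count.

Two quantitative questions remain open. The exponent of $1/\tau$ in the real model lies between $2/21$ and $6$, and we have not determined it. For softmax across the set elements, accuracy alone already costs memory exponential in $R$ (Liberty et al., 2026), and we do not know how much consistency adds.

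## 5. Conclusion

Mini-batch consistency can be far more expensive than accuracy. For query averages, it forces every encoder to pay for a fixed low-rank representation, so designs based on fixed features lose little within the MBC class. For an input-dependent slot, that class is exponentially less memory-efficient than encoders whose output may vary slightly with the partition. Between these extremes, the cost in bits grows as the inverse square of the tolerance.

## A. Proofs

### A.1 Proof of Lemma 3.5

Fix $q$ and write $a(X)=\sum_{x\in X}a_q(x)$. For each $X$ with $1\le|X|\le N$, fix one run, let $o(X)$ be coordinate $q$ of its output, and put $E(X)=|X|\,o(X)-a(X)$. Put $E(X)=0$ for all other finite multisets. Then $|E(X)|\le\varepsilon|X|$ for every $X$.

With $W$ ranging over finite multisets, including the empty one, define

$$
E_1(X)=\inf_W\big[E(X+W)+\lambda|W|\big],\qquad
E_2(X)=\sup_W\big[E_1(X+W)-\lambda|W|\big],
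$$

and let $G_q=a+E_2$.

**Range of the envelopes.** Each term of the infimum is at least $-\varepsilon|X|+(\lambda-\varepsilon)|W|$, and the term with $W=\emptyset$ is at most $\varepsilon|X|$. Hence $|E_1(X)|\le\varepsilon|X|$. Moreover, the infimum may be restricted to $(\lambda-\varepsilon)|W|\le2\varepsilon|X|$, that is, to $|X+W|\le\kappa|X|$. The same argument with signs reversed applies to $E_2$.

**Property 1.** Restricting the infimum to those $W$ that contain $x$ gives

$$E_1(X+x)\ge E_1(X)-\lambda .$$

Applying this to each term of the supremum gives $E_2(X+x)\ge E_2(X)-\lambda$. Restricting the supremum to those $W$ that contain $x$ gives $E_2(X)\ge E_2(X+x)-\lambda$. Thus $|E_2(X+x)-E_2(X)|\le\lambda$, as required.

**Property 2.** Let $X=S+Y$ and $X'=S'+Y$, and suppose that $|X+W|\le\kappa^2n$. The run with chunks $S$ and $Y+W$ has the same output as the run with chunks $S'$ and $Y+W$. Here the second chunk is omitted if it is empty. By consistency, $|o(X+W)-o(X'+W)|\le2\tau$. Since $a(X)+E(X+W)=|X+W|\,o(X+W)-a(W)$, we obtain

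$$
\big|[a(X)+E(X+W)]-[a(X')+E(X'+W)]\big|\le2\tau\kappa^2n.\tag{2}
$$

By the first step,

$$
G_q(X)=\sup_W\inf_{W'}\big[a(X)+E(X+W+W')+\lambda|W'|-\lambda|W|\big],
$$

where $|X+W|\le\kappa|X|$ and $|X+W+W'|\le\kappa|X+W|$. These ranges are the same for $X$ and $X'$, and (2) applies to every term. ∎

### A.2 Proof of Theorem 3.6

Apply Lemma 3.5 with $\lambda=2\varepsilon$, so that $\kappa=3$. Let $\xi$ be uniform on $\{\pm1\}^n$, and let $X_\xi$ list the tokens $x_i$ with $\xi_i=1$ in order of index. Put $f(\xi)=(G_q(X_\xi))_{q\in Q}$ and

$$B=2\,\mathbb E[f\xi^\top].$$

The entry $B_{qi}$ is the average change in $G_q$ when $x_i$ is inserted. Property 1 therefore gives $\|B-A\|_{\max}\le2\varepsilon$. It also shows that flipping one coordinate of $\xi$ changes $f_q$ by at most $2$. By the Efron–Stein inequality, $\operatorname{Var}f_q\le n$.

Let $M$ record the length of $X_\xi$ and, if the length is positive, the state $e(X_\xi)$. Then $M$ takes at most $(n+1)2^m$ values. Put $\bar f=\mathbb E[f\mid M]$ and $\bar\xi=\mathbb E[\xi\mid M]$. Since $\mathbb E\xi=0$, we have $B=B_1+B_2$ with

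$$
B_1=2\,\mathbb E\big[(\bar f-\mathbb Ef)\,\bar\xi^\top\big],\qquad
B_2=2\,\mathbb E\big[(f-\bar f)\,\xi^\top\big].
$$

**The part determined by the state.** We use the entropy argument of Impagliazzo et al. (2014). Pinsker's inequality and the independence of the $\xi_i$ give, in natural units,

$$
\mathbb E\|\bar\xi\|_2^2\le2\sum_iI(\xi_i;M)\le2I(\xi;M)\le2\big(m+\ln(n+1)\big).
$$

Also $\mathbb E\|\bar f-\mathbb Ef\|_2^2\le\sum_q\operatorname{Var}f_q\le|Q|n$. Hence, by Cauchy–Schwarz,

$$
\|B_1\|_{\rm tr}\le2\,\mathbb E\big[\|\bar f-\mathbb Ef\|_2\|\bar\xi\|_2\big]\le3\sqrt{|Q|n}\sqrt{m+\ln(n+1)}.
$$

**The remainder.** Property 2 with $Y=\emptyset$ gives $|f_q-\bar f_q|\le18\tau n$. The functions $\xi_i$ are orthonormal, so by Bessel's inequality each row of $B_2$ has Euclidean norm at most $36\tau n$. Thus

$$\|B_2\|_{\rm tr}\le\sqrt n\,\|B_2\|_F\le36\tau n\sqrt{|Q|n}.$$

Adding the two bounds proves the theorem. ∎

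### A.3 Proof of Theorem 3.7

Put $r=m$ in the real model and $r=\lfloor m/\log_2(T+1)\rfloor$ in the bit model. It suffices to show that $\operatorname{rank}_{\varepsilon+\delta}(A)\le r+1$, and we may assume that $r+2\le U$. Set

$$
\Lambda=\lceil29U^2/\delta\rceil,\qquad L=UT\Lambda,\qquad n=2UL^2,\qquad\lambda=\varepsilon+\delta/2 .
$$

Then $\lambda\le1$, $\kappa\le3/\delta$ and $\kappa^2n\le10^5U^7T^2\delta^{-4}$. So Lemma 3.5 applies, and $\tau\kappa^2n\le1$. Each insertion changes $G_q$ by at most $2$.

**Step 1: averaging.** Let $Y$ contain each $x_i$ with an independent multiplicity that is uniform on $\{0,\dots,L^2-1\}$. Define

$$B_{qi}=\mathbb E[G_q(Y+x_i)-G_q(Y)].$$

By Property 1, $\|B-A\|_{\max}\le\lambda$.

Say that a chunk has *type* $u\in\mathbb Z_{\ge0}^U$ if it has length at most $L$ and consists of $u_i$ copies of each $x_i$, together with at most $U$ further tokens. Adding at most $L$ of the tokens $x_i$ changes the law of $Y$ by at most $1/L$ in total variation. This changes the expectation of an increment of $G_q$ by at most $4/L$. Inserting a chunk $S$ of type $u$ one token at a time, with the further tokens last, therefore gives

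$$
\big|\mathbb E[G_q(Y+S)-G_q(Y)]-(Bu)_q\big|\le4+2U .
$$

By Property 2, colliding chunks of types $u,u'$ satisfy

$$
\|B(u-u')\|_\infty\le2(4+2U)+2\le14U.\tag{3}
$$

**Step 2: collisions.** We claim that for every set $I$ of $r+2$ indices, there are colliding chunks whose types are supported on $I$ and satisfy $\|u-u'\|_\infty\ge\Lambda$. Fix $i_0\in I$ and let $I'=I\setminus\{i_0\}$.

In the bit model, give each $x_i$ with $i\in I'$ a multiplicity in $\{0,\Lambda,\dots,T\Lambda\}$, and pad to length $L$ with $x_{i_0}$. There are $(T+1)^{r+1}>2^m$ choices, so two collide.

In the real model, let $\theta$ lie on the boundary of $[-\Lambda,\Lambda]^{I'}$, which is an $m$-sphere. Let $S(\theta)$ list the tokens

$$
x_{i_0}+\min\{1,(\theta_i-j+1)_+\}\,(x_i-x_{i_0}),\qquad i\in I',\ 1\le j\le\Lambda .
$$

The map $\theta\mapsto e(S(\theta))\in\mathbb R^m$ is continuous. By the Borsuk–Ulam theorem, $S(\theta)$ and $S(-\theta)$ collide for some $\theta$. For each $i\in I'$, the corresponding part of $S(\theta)$ has $\lfloor(\theta_i)_+\rfloor$ copies of $x_i$, at most one intermediate token, and otherwise copies of $x_{i_0}$. Some coordinate has $|\theta_i|=\Lambda$, which proves the claim.

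**Step 3: rank.** We use the maximal-volume argument of Goreinov and Tyrtyshnikov (2001). Let $\eta=\delta/2$. Among the square submatrices $D$ of $B$ of order $0\le j\le r+2$, choose one that maximizes $|\det D|/\eta^j$. The empty determinant is $1$, so $D$ is invertible.

Suppose that $j=r+2$. By maximality and Cramer's rule, the entries of $D^{-1}$ are at most $1/\eta$ in absolute value. Apply Step 2 to the columns of $D$. Together with (3), this gives

$$\Lambda\le\|u-u'\|_\infty\le\frac U\eta\cdot14U=\frac{28U^2}\delta,$$

a contradiction.

So $j\le r+1$. Let $J$ and $I$ be the row and column sets of $D$. Each entry of $B-B_{:,I}D^{-1}B_{J,:}$ is zero or, up to sign, a minor of order $j+1$ divided by $\det D$. By maximality it is at most $\eta$ in absolute value. Thus $A$ is within $\lambda+\eta=\varepsilon+\delta$ of a matrix of rank at most $r+1$. ∎

### A.4 Proof of Corollary 3.8

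For the lower bound, apply Theorem 3.7 with $T=\lfloor N^{1/4}\rfloor$.

For the upper bound, let $B$ attain $r=\operatorname{rank}_{\varepsilon-\delta}(A)$. If $r=0$, output zero. Otherwise choose $r$ rows of $B$ that span a parallelepiped of maximal volume. Every row of $B$ is a combination of these with coefficients in $[-1,1]$. Round the entries of the chosen rows to multiples of $\delta/r$ and use them as $r$ token features.

The feature sums are computed exactly in integer arithmetic, so the encoder is MBC. They occupy $O(r\log(Nr/\delta))=O(r\log N)$ bits and determine every query average within $\varepsilon$. ∎

### A.5 Proof of Lemma 3.9

We use the pattern matrices of Sherstov (2011), with a dual polynomial for majority that has small second moment. As in other dual constructions (Bun and Thaler, 2015), it is parity times a polynomial of low degree.

**The dual polynomial.** For uniform $z\in\{\pm1\}^t$, let $\ell=\sum_jz_j$, which is odd. Let $D$ be the largest odd integer at most $2t/5$, and let $T_D$ be the Chebyshev polynomial of degree $D$. Put

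$$
P(\ell)=\frac{T_D(\ell/t)^2}{\ell^2}=\frac{\sin^2(D\arcsin(\ell/t))}{\ell^2},\qquad
\psi_0(z)=(-1)^{(\ell-1)/2}P(\ell).
$$

Since $T_D$ is odd, $P$ is an even polynomial of degree less than $4t/5$. The sign factor equals $(-1)^{(t-1)/2}\prod_jz_j$. Hence $\psi_0$ is odd, $|\psi_0|\le1$, and its Fourier coefficients vanish on sets of size at most $t/5$.

Let $p_b=\Pr(\ell=b)$. Then $p_b\le p_1=\Theta(t^{-1/2})$, and $p_b/p_1\to1$ for each fixed odd $b$. Put $\omega_b=\sin^2(2b/5)/b^2$. Since $0\le P(b)\le b^{-2}$, dominated convergence gives

$$
\frac{\mathbb E|\psi_0|}{2p_1}\to\omega_1+\omega_3+\omega_5+\cdots,\qquad
\frac{\mathbb E[\psi_0\operatorname{sign}\ell]}{2p_1}\to\omega_1-\omega_3+\omega_5-\cdots .
$$

To four decimal places, $\omega_1,\omega_3,\omega_5,\omega_7$ are $0.1516$, $0.0965$, $0.0331$, $0.0023$. By telescoping, the sum of $b^{-2}$ over $b=9,11,13,\dots$ is at most $1/16$, and over $b=11,15,19,\dots$ it is at most $1/36$. The first limit therefore lies in $[0.15,0.35]$, and the second exceeds $0.057$. For large $t$, the function $\psi=\psi_0/\mathbb E|\psi_0|$ satisfies

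$$
\mathbb E|\psi|=1,\qquad\mathbb E[\psi\operatorname{sign}\ell]\ge\tfrac17,\qquad\mathbb E\psi^2\le\max|\psi|\le C\sqrt t.\tag{4}
$$

**Queries and keys.** Index the standard basis $(\mathbf e_{j,b})$ of $\mathbb R^{2t}$ by $[t]\times\{1,2\}$. For $V\in\{1,2\}^t$, $w\in\{\pm1\}^t$ and $y\in\{\pm1\}^{2t}$, put

$$
q=\frac1{\sqrt t}\sum_jw_j\mathbf e_{j,V_j},\qquad k(y)=\frac y{\sqrt{2t}},\qquad z(q,y)=(w_jy_{j,V_j})_{j\le t}.
$$

Let $Q$ be the set of all these queries. Then $\langle q,k(y)\rangle=\sum_jz_j(q,y)/(\sqrt2\,t)$, which gives the stated margin. For fixed $y$ and uniform $q$, the vector $z(q,y)$ is uniform.

Draw $y^1,\dots,y^n$ independently and uniformly. Set $k_i=k(y^i)$, $\Psi_{qi}=\psi(z(q,y^i))$ and $\Gamma=\Psi^\top\Psi/|Q|$. The diagonal entries of $\Gamma$ equal $\mathbb E\psi^2$. Averaging over $w$ and then over $V$ gives

$$
\Gamma_{ii'}=\sum_{S\subseteq[t]}\hat\psi(S)^2\prod_{j\in S}u_j,\qquad
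u_j=\tfrac12\big(y^i_{j,1}y^{i'}_{j,1}+y^i_{j,2}y^{i'}_{j,2}\big).
$$

For $i\ne i'$, the $u_j$ are independent with mean $0$ and variance $1/2$. Therefore

$$
\mathbb E\,\Gamma_{ii'}^2=\sum_S\hat\psi(S)^42^{-|S|}\le2^{-t/5}(\mathbb E\psi^2)^2 .
$$

Since $n^2\le2^{t/5}$, we can fix the keys so that the off-diagonal part of $\Gamma$ has Frobenius norm at most $\mathbb E\psi^2$. Then $\|\Psi\|_{\rm op}^2\le2C\sqrt t\,|Q|$.

If $B$ is entrywise within $0.1$ of the sign matrix, then (4) gives

$$
\big(\tfrac17-\tfrac1{10}\big)|Q|n\le\langle\Psi,B\rangle\le\|\Psi\|_{\rm op}\|B\|_{\rm tr}.
$$

Dividing by $\|\Psi\|_{\rm op}\sqrt{|Q|n}$ proves the lemma. ∎

### A.6 Proof of Theorem 3.10

We use repeatedly that $\sigma(R\langle q,k\rangle)$ is $R/4$-Lipschitz in each of $q,k\in\mathbb B^d$. Coordinates of tokens are always rounded toward zero, so that they stay in the domain.

**Part 1.** Store all tokens and evaluate $F_R$. In the bit model, first round each token to Euclidean precision $c/R$, which takes $O(d\log(2d))$ bits. The output depends only on the multiset.

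**Part 2.** We use a polynomial kernel for the sigmoid, as do Shalev-Shwartz et al. (2011). Let $\eta=10^{-3}$. By Jackson's theorem, some polynomial $p(u)=\sum_jp_ju^j$ of degree $O(R)$ is within $\eta$ of $\sigma(Ru)$ on $[-1,1]$. Its Chebyshev coefficients are bounded, so $\Sigma=1+\sum_j|p_j|\le2^{O(R)}$. The value $p(\langle q,k\rangle)$ is the inner product of

$$
\big(\operatorname{sign}(p_j)|p_j|^{1/2}q^{\otimes j}\big)_j\quad\text{and}\quad\big(|p_j|^{1/2}k^{\otimes j}\big)_j,
$$

and both vectors have squared norm at most $\Sigma$.

Cover $\mathbb B^d$ by $(CR)^d$ open balls of radius $\eta/R$ centered in $\mathbb B^d$. The Johnson–Lindenstrauss lemma maps the vectors of the centers to dimension $O(\Sigma^2d\log(2R))$, changing their inner products and squared norms by at most $\eta$. Interpolating with a partition of unity gives continuous maps $\alpha,\phi$ of norm $2^{O(R)}$ such that

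$$
|\langle\alpha(q),\phi(k)\rangle-\sigma(R\langle q,k\rangle)|\le3\eta\qquad(q,k\in\mathbb B^d).
$$

Sum the features $(q,v\phi(k))$, and output the inner product of $\alpha(s(X))$ with the mean of $v\phi(k)$. In the bit model, round the features to fixed point before summing. Then $O(R+\log(Nd))$ bits per coordinate keep the total error below $0.01$, and addition is exact.

**Part 3.** Associate with a token $(q,k,v)$ the function $s\mapsto\sigma(R\langle s,k\rangle)v$ on $\mathbb B^d$. Let $K$ be the closed convex hull of these functions in the supremum norm. It is compact.

*A small net.* For $0<\eta<1$, the set $K$ has an $\eta$-net whose size has logarithm at most

$$\mathcal H(\eta)=C\eta^{-2}d^2\log^2(2R/\eta).$$

This is Maurey's sampling argument. Discretize $s$ and $(k,v)$ at scale $c\eta/R$, using nets of logarithmic size $O(d\log(2R/\eta))$. By Hoeffding's inequality and a union bound over the net for $s$, every element of $K$ is within $\eta$ of an average of $O(\eta^{-2}d\log(2R/\eta))$ functions of discretized tokens. Counting these averages gives the bound.

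*A code for $K$.* We construct maps $\operatorname{enc}:K\to\mathcal Z_0$ and $\operatorname{dec}:\mathcal Z_0\to K$ with $\|\operatorname{dec}(\operatorname{enc}y)-y\|\le2\eta$. In the bit model, the index of a nearest net point does this with $O(\mathcal H(\eta))$ bits.

In the real model both maps must be continuous, and we use the exponential shifts of Miller et al. (2013). Let $y_1,\dots,y_L$ be the net, let $\beta=1+\ln(4L)$, and let $\zeta_1,\dots,\zeta_L$ be independent standard exponential variables. Define scores and weights by

$$
b_i(y)=\zeta_i-\beta\|y-y_i\|/\eta,\qquad w_i(y)=\big(1+b_i(y)-\max_jb_j(y)\big)_+ .
$$

With probability at least $3/4$, all $\zeta_i\le\beta-1$. In that case $w_i(y)>0$ implies $\|y-y_i\|\le2\eta$, because $\max_jb_j(y)\ge-\beta$.

For fixed $y$, the probability that at least $r$ scores lie within $3$ of the maximum is at most $(1-e^{-3})^{r-1}$. To see this, condition on the $r$-th largest score and on the indices of the larger scores. By memorylessness, their excesses over it are independent, and each stochastically dominates a standard exponential variable.

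Take a union bound over an $(\eta/\beta)$-net of $K$. For some $r=O(\mathcal H(\eta/\beta))$, we can fix the $\zeta_i\le\beta-1$ so that fewer than $r$ scores lie within $3$ of the maximum at every point of this finer net. Moving $y$ by $\eta/\beta$ changes each score by at most $1$. Hence $w(y)$ has fewer than $r$ nonzero entries for every $y\in K$.

Let $\mathsf V$ be a $2r\times L$ Vandermonde matrix with distinct nodes, and put $\operatorname{enc}(y)=\mathsf Vw(y)$. Any set of at most $2r$ columns is independent, so $\mathsf V$ is injective on the compact set $w(K)$. The probability vector $w(y)/\sum_iw_i(y)$ is thus a continuous function of $\operatorname{enc}(y)$. Extend this function to $\mathbb R^{2r}$ by Tietze's theorem, followed by projection onto the simplex. Let $\operatorname{dec}$ return the corresponding convex combination of the $y_i$.

*Merging.* We use the standard merge-and-reduce scheme (see Agarwal et al., 2012). A state for $n$ tokens holds the sum of their queries and one code for each nonzero binary digit of $n$. The code at position $j$ represents the mean function of a block of $2^j$ tokens.

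Chunks are encoded by merging single tokens, and states are merged by binary addition. A carry decodes two codes at the same position, averages them, and encodes the result at the next position. By induction, a code at position $j$ has error at most $2\eta(j+1)$ in every run. In the bit model, queries are rounded to precision $\eta/R$ before they are summed.

The decoder averages the decoded functions, weighted by block size, and evaluates the result at the mean query. For $\eta=\tau/(10\log_2N)$, its error is at most

$$2\eta(1+\log_2N)+\eta\le\tau/2 .$$

There are at most $1+\log_2N$ codes. Since $R\le d$ and $\tau\ge N^{-1/2}$, we have $\mathcal H(\eta)\le\tau^{-2}\Pi^{O(1)}$. Since $\beta=O(\mathcal H(\eta))$, we also have $\mathcal H(\eta/\beta)\le\tau^{-6}\Pi^{O(1)}$. These are the stated bounds. ∎

### A.7 Proof of Theorem 3.3

The upper bounds follow from Theorem 3.10, since a $(\tau/2)$-accurate encoder is $\tau$-consistent. Part 3 is needed only when $\tau^{-2}\le N$.

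For the lower bounds, write $\Delta=\Delta_-$ and let $t$ be the least odd integer with $t\ge10\log_2\Delta$. For large $\Delta$,

$$t\le R/30+2\le R/20\le d/2 .$$

For any $n\le\Delta$, we can therefore take the queries and keys of Lemma 3.9 inside $\mathbb B^d$.

**Reduction to a query target.** Represent a key $k$ by the token $(0,k,1)$. Let $X$ consist of $j$ such tokens, and let $W_{q,j}$ consist of $j$ copies of $(q,0,1)$. The slot of $X+W_{q,j}$ is $q/2$, so

$$
4F_R(X+W_{q,j})-2=\frac1j\sum_{k\in X}a_q(k),\qquad a_q(k)=\tanh\big(R\langle q,k\rangle/4\big).
$$

Given an encoder for $F_R$, change only its decoder. For each $q\in Q$, merge the state with $e(W_{q,j})$, decode, and apply $u\mapsto4u-2$. The result has the same memory, and is $0.04$-accurate and $4\tau$-consistent for the query target $(a_q)$ on multisets of at most $N/2$ keys.

Since $R\ge20t$, the margin in Lemma 3.9 gives $|R\langle q,k_i\rangle/4|\ge3.5$. So $A=(a_q(k_i))$ is within $0.002$ of the sign matrix, and

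$$\gamma_{0.08}(A)\ge c\sqrt n\,t^{-1/4}.\tag{5}$$

**Bit model.** Take $n=\lfloor c_1\Delta/\sqrt t\rfloor$ for a small absolute constant $c_1$. Then $9n\le N/2$ and $\tau\sqrt n\le\sqrt{c_1}\,t^{-1/4}$. Theorem 3.6 and (5) give

$$
c\sqrt n\,t^{-1/4}\le3\sqrt{m+\ln(n+1)}+144\sqrt{c_1}\,\sqrt n\,t^{-1/4}.
$$

Choose $c_1$ so that $144\sqrt{c_1}\le c/2$. Then

$$m\ge\frac{c^2n}{36\sqrt t}-\ln(n+1)=\Omega\Big(\frac\Delta{\log\Delta}\Big).$$

**Real model.** Take $U=n=\lfloor\Delta^{1/20}\rfloor$, $\delta=0.04$ and $T=1$. Both $\lfloor N/2\rfloor$ and $1/(4\tau)$ are at least $\sqrt\Delta/4$, while $U^7\le\Delta^{0.35}$. So Theorem 3.7 applies for large $\Delta$. With (1) and (5), it gives

$$m\ge\frac{c^2n}{4\sqrt t}-1\ge\Delta^{1/21}.\qquad∎$$

### A.8 Proof of Corollary 3.4

For $\tau=0$, both $\Delta_-$ and $\Delta_+$ are $2^{\Theta(\sqrt d)}$, and $\Pi=O(d^2)$. Theorem 3.3 gives the first claim.

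Part 3 of Theorem 3.10 with $\tau=0.005$ gives memory $d^{O(1)}$ in both models, with every output within $0.0025$ of $F_R(X)$. In the bit model, round the output to the nearest multiple of $0.01$. The error is then at most $0.0075$. The unrounded outputs on $X$ lie in an interval of length $0.005$, so the rounded outputs take at most two adjacent values. ∎
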